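# An Online Algorithm with a Nearly Minimal Optimality Gap for Workload and Energy Coordination in a Data Center Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data centers in a regional cluster use workload queues and batteries to absorb random demands, prices and solar generation. If these storages hold $K$ slots of flow, Lyapunov optimization operates within $O(1/K)$ of the offline optimum, but the capacities limit the constant in this bound. This paper develops a prediction-free algorithm whose gap exceeds the least gap of any online policy by an arbitrarily small multiple of $1/K$. The guarantee holds for every bounded i.i.d. input law, without extra capacity or nondegeneracy conditions, and all physical limits hold on every sample path. For fixed accuracy, each slot requires a constant number of linear programs of polynomial size. The main tool is a reduction that removes the forecasts from an arbitrary controller. It shows that perfect forecasts of $o(K^2)$ slots save only $o(1/K)$. An analytical case study shows that the order $K^2$ is sharp.

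**Keywords:** data center; online algorithm; optimality gap; approximation scheme; value of forecasts

## Nomenclature

| Symbol | Meaning |
|---|---|
| $i,\ j,\ n$ | Indices of back ends, front ends and storages |
| $\omega_t,\ X_t,\ Z_t$ | Input, decision and proposed decision in slot $t$ |
| $q_n,\ Q_n,\ v_n$ | Level, capacity and increment of storage $n$ |
| $K,\ \Gamma$ | Capacity in slots and cost scale of order $1/K$ |
| $F^*,\ F_k,\ \hat F$ | Offline optimum, optimum with look-ahead $k$, and cost of the algorithm |
| $G^*$ | Least optimality gap of an online policy |

## 1. Introduction

A regional cluster of data centers (DCs) can lower its operating cost by moving workloads between sites, sharing photovoltaic (PV) energy and charging batteries. These decisions are coupled over time by finite queues and batteries, and they must be made before future inputs are known.

Lyapunov optimization [2] is the usual prediction-free approach to such problems [3, 4], and it remains in use in recent DC studies [5]. Huang, Yan and Chen [1] applied it to a regional cluster. Under four assumptions on capacities and prices, A1–A4, they proved that their algorithm respects all storage limits and satisfies
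$$\hat F-F^*\le (N_1+N_2+N_3)/V. \tag{1}$$
The numerator depends on the maximum flow rates. Feasibility requires the weight $V$ to be at most proportional to the queue capacities. Hence (1) has order $1/K$ and cannot be tuned further on a given system.

Faster rates are known when the dual problem has additional structure, such as a sharp optimum [6, 7]. Those results compare with a relaxation that ignores the capacities, and they do not cover general instances. Nearly tight finite-horizon regret rates are available for one storage with a known price law [8]. Heavy-traffic theory identifies the leading constant of the optimal cost for a fixed network with known parameters [9, 10], but in general it leads to a multidimensional control problem.

Stochastic programming approximates the best online policy directly. General bounds for cutting-plane methods are exponential in the number of storages [11]. The closest results to ours are those of Cetin, Chen and Goldberg [12] and of Zhang and Jaillet [13]. Given a simulator, they attain a per-slot error $\varepsilon'$ in time $\exp(\mathrm{poly}(1/\varepsilon'))$, without exponential dependence on the dimension. Improving (1) requires $\varepsilon'$ below order $1/K$, where these bounds are exponential in a power of $K$.

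Model predictive control relies on forecasts instead. The length at which forecasts become useful has been determined for particular admission control systems [14–16]. We are not aware of such a result for storage networks.

This paper makes two contributions.

1) **A nearly minimal gap at the installed capacity.** We replace (1) by
$$G^*\le \hat F-F^*\le G^*+500\,\varepsilon\Gamma .$$
Here $G^*$ is the gap that no online policy can avoid, even if it knows the input law. The scale $\Gamma$ has the same order as (1), and $\varepsilon$ is arbitrarily small. Assumptions A1–A4 are not needed. For fixed $\varepsilon$, the work per slot is polynomial in both $K$ and the cluster size, with a degree independent of $\varepsilon$. The constant factor is doubly exponential in a power of $1/\varepsilon$, so the result is a complexity guarantee and not yet a practical controller.

2) **The useful length of a forecast.** The same algorithm matches, within $500\varepsilon\Gamma$, every controller that has perfect forecasts of $\delta K^2$ slots, where $\delta$ depends only on $\varepsilon$. The order $K^2$ cannot be increased.

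Our planning step adapts the recursive gradient method of [12, 13]. The main new step is the removal of look-ahead, which lets the planner use a number of stages independent of $K$. It draws on three known ideas: placing the current input among exchangeable samples [17], resampling to obtain stability [18], and choosing a scale by an energy increment argument [19].

Section 2 gives the model, and Section 3 gives the algorithm and its guarantees. Section 4 counts the computation, Section 5 studies two examples, and Section 6 concludes. The proofs are in the appendices.

## 2. Mathematical Formulation

### 2.1 System Overview

We use the system of [1]. Front ends accept workloads and forward them to back ends. Each back end processes workloads, operates PV panels and a battery, trades with the grid and shares energy with other back ends. The input $\omega_t$ consists of the demands $A_j$, the PV outputs $z_i$ and the buying and selling prices $p_i^{\rm b}\ge p_i^{\rm s}$. It is observed at the start of slot $t$.

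### 2.2 Modeling of the Cluster

A decision $X=(a,m,e,c,d,u)$ lists the accepted, transferred and processed workloads and the charged, discharged and shared energy. It lies in the polytope $\mathcal X(\omega_t)$ given by
$$\begin{gathered}0\le a_j\le A_j,\quad 0\le m_{ij}\le M_{ij},\quad 0\le e_i\le E_i,\\ 0\le c_i\le C_i,\quad 0\le d_i\le D_i,\quad u_{ik}=-u_{ki},\quad |u_{ik}|\le \overline U_{ik}.\end{gathered}\tag{2}$$
Absent links have $M_{ij}=0$. Power balance fixes the net grid purchase at $\nu_i=e_i+c_i-d_i-z_i-\sum_k u_{ik}$. The cost of a slot is
$$f(\omega_t,X)=\sum_i\big[\max\{p_i^{\rm b}\nu_i,p_i^{\rm s}\nu_i\}+\beta_i(c_i+d_i)\big]+\sum_{i,j}\alpha_{ij}m_{ij}+\sum_j\gamma_j(A_j-a_j),$$
where $\alpha_{ij},\beta_i,\gamma_j\ge0$. It is convex in $X$.

We call each queue and each battery a *storage*, and measure battery levels from their lower limits. With efficiencies $\eta_{\rm c},\eta_{\rm d}\in(0,1]$, the increments are as follows.

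| Storage $n$ | Increment $v_n(X)$ | Bound $\bar v_n$ on its magnitude |
|---|---|---|
| Front-end queue $j$ | $a_j-\sum_i m_{ij}$ | $\max\{A_{j,\max},\sum_iM_{ij}\}$ |
| Back-end queue $i$ | $\sum_jm_{ij}-e_i$ | $\max\{E_i,\sum_jM_{ij}\}$ |
| Battery $i$ | $\eta_{\rm c}c_i-d_i/\eta_{\rm d}$ | $\max\{\eta_{\rm c}C_i,D_i/\eta_{\rm d}\}$ |

The capacities $Q_n>0$ are arbitrary, and the levels must satisfy
$$q(t)=q(t-1)+v(X_t),\qquad 0\le q_n(t)\le Q_n. \tag{3}$$

### 2.3 Offline and Online Operation

The inputs are bounded and i.i.d. over time, with arbitrary dependence within a slot. Independence over time is also implicit in the proof of (1), which separates the current input from the queue state. The offline problem is
$$\textbf{P1:}\qquad F^*=\inf\ \liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E f(\omega_t,X_t)\quad\text{s.t. (2), (3)},$$
where decisions may depend on all inputs.

Let $F_k$ be the same infimum when $X_t$ may depend only on $\omega_1,\dots,\omega_{t+k}$, the input law and independent randomness. Then $F^*\le F_k\le F_0$, and the least gap of an online policy is
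$$G^*=F_0-F^*.$$

Let $P>0$ bound the absolute prices, and assume that some $\bar v_n$ is positive. Define
$$K=\max\Big\{1,\min_n \frac{Q_n}{\bar v_n}\Big\},\qquad r_n=\max\Big\{\bar v_n,\frac{Q_n}K\Big\},\qquad L=\max\Big\{\max_j\gamma_j,\frac P{\eta_{\rm c}}\Big\},$$
$$\Gamma=\frac LK\sum_nr_n,\qquad \Lambda=L\sum_nQ_n\le K^2\Gamma .$$
If $K>1$, then $Q_n=Kr_n$ for all $n$. When all capacities grow by a common factor, both $\Gamma$ and the bound (1) have order $1/K$.

## 3. Online Algorithm

### 3.1 Problem Modification

We first replace the limits (3) by a penalty. In each slot the algorithm forms a *proposal* $Z_t\in\mathcal X(\omega_t)$, which may violate (3). It keeps the proposed energy sharing $u$ and obtains the rest of $X_t$ from
$$\begin{aligned}\textbf{P2:}\quad\max\ &\sum_j a_j+\sum_{i,j} m_{ij}+\sum_i(e_i+c_i+d_i)\\ \text{s.t. }&0\le(a,m,e,c,d)\le\text{their values in }Z_t,\\ &0\le q(t-1)+v(X)\le Q.\end{aligned}$$

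To measure the cost of this adjustment, define the *overflow* of a real sequence $x=(x_1,\dots,x_T)$ by
$$R_Q(x)=\min_{g_0,\dots,g_T\in[0,Q]}\ \sum_{t=1}^T|g_{t-1}+x_t-g_t|.$$
This is a form of truncated variation [20]. The penalized cost of a sequence of proposals is
$$\Phi(Z)=\sum_t f(\omega_t,Z_t)+L\sum_nR_{Q_n}\big((v_n(Z_t))_t\big).$$

### 3.2 Planning and Shuffling Based Method

Let $1/\varepsilon$ be a positive even integer, and put
$$\theta=\varepsilon^2,\quad \mu=\varepsilon^{-8},\quad \delta=\mu^{-(\mu+2)},\quad \ell=\lfloor\delta K^2\rfloor,\quad S=\frac1{\varepsilon\delta},\quad H=S(\ell+1). \tag{4}$$
A *frame* has $H$ slots and is divided into $S$ *stages* of $\ell+1$ slots. Since $H\ge K^2/\varepsilon$,
$$\Lambda\le\varepsilon H\Gamma. \tag{5}$$

#### 3.2.1 Construct a Plan with Look-Ahead

Write $\omega=(\omega_1,\dots,\omega_H)$ for the inputs of a frame. The cost of changing the levels by $\Delta$ in stage $b$ is the value of the linear program
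$$\textbf{P3:}\qquad \mathcal C_b(\omega,\Delta)=\min_{X_t\in\mathcal X(\omega_t)}\ \sum_{t\in\text{stage }b}f(\omega_t,X_t)+L\Big\|\sum_{t\in\text{stage }b}v(X_t)-\Delta\Big\|_1 .$$

Let $Q'=Q$ if $\ell=0$, and $Q'=(1-\varepsilon)Q$ otherwise. A *target rule* consists of vectors $g_b(\omega)\in\prod_n[0,Q_n']$, $1\le b\le S$, where $g_b$ depends only on the first $\tau_b=\min\{b(\ell+1)+\ell,H\}$ inputs. With $g_0=0$, set
$$\psi(\omega,g)=\sum_{b=1}^S\mathcal C_b(\omega,g_b-g_{b-1}),\qquad \Psi(g)=\mathbb E\,\psi(\omega,g(\omega)).$$
Each $\mathcal C_b$ is convex and $L$-Lipschitz in $\Delta$ for the $1$-norm. The dual solutions of P3 therefore give a subgradient $\lambda(\omega,g)$ of $\psi(\omega,\cdot)$ with entries in $[-2L,2L]$. Ties in each linear program are broken by a fixed measurable rule.

Take $S^2$ disjoint frames of past inputs as training data. Let $\omega^{b,k}$ agree with $\omega$ in the first $\tau_b$ positions and with the $k$-th training frame afterwards. Starting from $g^1=0$, define
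$$g^{k+1}_{b,n}(\omega)=\operatorname{proj}_{[0,Q'_n]}\Big(g^k_{b,n}(\omega)-\frac{Q_n}{2LS}\,\lambda_{b,n}\big(\omega^{b,k},g^k(\omega^{b,k})\big)\Big),\qquad \bar g=\frac1{S^2}\sum_{k=1}^{S^2}g^k. \tag{6}$$
By induction these are target rules. They are evaluated recursively, only at the sequences where they are needed.

The *plan* $X^{\rm P}(\omega)$ solves P3 with $\Delta=\bar g_b(\omega)-\bar g_{b-1}(\omega)$ in each stage. Its decision $X_t^{\rm P}$ depends only on inputs up to slot $t+2\ell$. If $\ell=0$, the plan is already online, and we propose $Z_t=X^{\rm P}_t$.

#### 3.2.2 Remove the Look-Ahead

Suppose $\ell\ge1$. Choose $\kappa$ uniformly from $\{1,\dots,\mu\}$, once for all frames. Divide time into *blocks* of $W=(\ell+1)\mu^\kappa$ slots.

A frame supplies the proposals for the slots $2W+1,\dots,2W+H$, counted from its start. Successive frames thus supply consecutive intervals. For a slot $t$ in block $b+2$, where $1\le b\le H/W$, one *draw* works on a copy of the frame as follows.

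1. Choose a position $s$ uniformly in block $b$, and write the current input $\omega_t$ there.
2. Replace each other entry, independently with probability $\theta$, by a stored past input.
3. Shuffle the entries uniformly within each block.
4. Evaluate the plan on this sequence, and return its decision at the position that now holds $\omega_t$.

The returned decision belongs to $\mathcal X(\omega_t)$. Since $2\ell\le W$, it depends only on positions in blocks $1,\dots,b+1$, which have been observed. Later positions may be filled arbitrarily.

The proposal $Z_t$ is the average of $1/\theta$ independent draws. Each of the $H/\theta$ draws of a frame has its own $H$ stored inputs, disjoint from the training data. The same stored inputs serve all frames.

### 3.3 Performance Guarantee

Feasibility does not depend on any statistical assumption.

**Proposition 1.** *For every input sequence and all proposals $Z_t\in\mathcal X(\omega_t)$, the decisions obtained from P2 satisfy (2) and (3). Moreover, for every $T$,*
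$$\sum_{t=1}^Tf(\omega_t,X_t)\le\Phi(Z_1,\dots,Z_T)+\Lambda.$$

Appendix A gives the proof. Let $\hat F$ be the limit superior of the algorithm's expected average cost. The expectation includes the stored inputs and the random choices. Our main result follows.

**Proposition 2.** *For every cluster and every bounded i.i.d. input law,*
$$\hat F\le F_\ell+500\,\varepsilon\Gamma,\qquad \ell=\lfloor\delta K^2\rfloor. \tag{7}$$
*In particular,*
$$G^*\le\hat F-F^*\le G^*+500\,\varepsilon\Gamma. \tag{8}$$
*The number of linear programs solved per slot is bounded by a function of $\varepsilon$ alone, and each spans at most $\ell+1$ slots.*

The cost bounds are proved in Appendix B, and the linear programs are counted in Section 4. The proof rests on the next statement, proved in Appendix C, which applies to any planner.

**Proposition 3.** *Let $\ell\ge1$. Let $X_t(\omega)\in\mathcal X(\omega_t)$, $1\le t\le H$, be any measurable plan in which $X_t$ depends only on inputs up to slot $t+2\ell$. Let $\Sigma_n$ be the sequence of stage sums of $v_n(X_t)$. The $H$ proposals that Section 3.2.2 produces from this plan satisfy*
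$$\mathbb E\,\Phi(Z)\le\mathbb E\Big[\sum_tf(\omega_t,X_t)+L\sum_nR_{(1-\varepsilon)Q_n}(\Sigma_n)\Big]+490\,\varepsilon H\Gamma .$$

Two further bounds, proved in Appendix D, relate the benchmarks to the offline optimum.

**Proposition 4.** *We have $G^*\le\Gamma$, and $F_k\le F^*+K^2\Gamma/(k+1)$ for every $k\ge0$.*

Since $F_0\le\hat F$, Propositions 2 and 4 give
$$F_k=F_0-o(\Gamma)\ \text{ if }k/K^2\to0,\qquad F_k=F^*+o(\Gamma)\ \text{ if }k/K^2\to\infty .$$
Both statements are uniform over clusters and input laws.

On the structured instances of [6, 7], the gap can already be $o(1/K)$, and (8) with fixed $\varepsilon$ does not improve those rates. Its content is that the best possible coefficient of $1/K$ is approached on every instance.

## 4. Implementation

**Algorithm 1.**

1. Store the first $S^2H+H^2/\theta$ inputs, then start the first frame.
2. Propose the zero decision until the first frame begins to supply proposals.
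3. In each later slot, observe $\omega_t$ and compute $Z_t$ as in Section 3.2.
4. In every slot, apply the decision given by P2.

Let $\mathcal T_k$ be the number of linear programs needed to evaluate $g^1,\dots,g^k$ at one sequence. By (6), $\mathcal T_1=0$ and $\mathcal T_{k+1}\le(S+1)\mathcal T_k+S^2$. Hence $\mathcal T_k+S\le(S+1)^k$. One evaluation of the plan takes at most $(S+1)^{S^2}$ linear programs, and one slot takes at most
$$\varepsilon^{-2}(S+1)^{S^2}+1.$$
This number depends on neither $K$ nor the cluster. For fixed $\varepsilon$, the remaining work consists of elementary operations on sequences of $O(K^2)$ inputs, and the initial phase lasts $O(K^4)$ slots.

## 5. Case Studies

Both examples are solved analytically.

### 5.1 Comparison with the Lyapunov Algorithm

Take one front end and one back end, with no PV and a disabled battery of unit capacity. Let $A\in\{0,2\}$ with equal probabilities. Set $E=1$, $M=3$, $\gamma=3$, and let the prices, efficiencies, $\alpha$ and $\beta$ equal $1$. The front and back queues have capacities $B$ and $3B$, where $B\ge5$ is an integer. Assumptions A1–A4 of [1] hold, and $\Gamma=\Theta(1/B)$. The long-run cost is $3$ minus the throughput.

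Consider first a single buffer of integer size $B'$. By induction on time, accepting and processing as much as possible maximizes both cumulative acceptance and cumulative processing. The backlog is then a clipped $\pm1$ walk with a uniform stationary law, so the throughput is $1-1/(2B'+2)$. The two queues can run this policy online with $B'=4B$, by filling the back queue first. Therefore
$$F_0=F^*=2+\frac1{8B+2},\qquad G^*=0.$$

In the algorithm of [1], the coefficient of $m$ is $-y$, where $y=q^F-q^B-\text{const}$ and $q^F,q^B$ are the two queue lengths. Thus $m=3$ if $y>0$, and $m=0$ if $y<0$. In one slot $y$ changes by $a+e-2m$. So either no work is ever transferred, or $y$ enters $[-6,3]$ and stays there.

In the second case, $q^F+q^B=2q^F-y-\text{const}$ stays in an interval of length $2B+9$. For every choice of weight and offsets that keeps the algorithm feasible, its gap is therefore at least
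$$\frac1{4B+20}-\frac1{8B+2}\sim\frac1{8B}.$$
By (8), the gap of Algorithm 1 is $O(\varepsilon/B)$. The actual gap is thus reduced by an arbitrarily large factor.

### 5.2 Impact of the Forecast Window

Take one lossless battery of even capacity $K$, with unit rates, $\beta=0$, and no workload or PV. The idle queues have unit capacity and zero rates and costs. The common buying and selling price $p$ equals $1,2,3$ with probabilities $(1-\pi)/2,\ \pi,\ (1-\pi)/2$, where $\pi=1/K$. Then $\Gamma\sim3/K$.

Adding $|p-2|-2v$ to the slot cost $pv$ changes no long-run gap. The three slot costs become $1-v$, $0$ and $1+v$. Put
$$\rho=\frac{1+\pi}{1-\pi},\qquad \varphi=\frac{\pi}{\rho^{K/2}/(1-\pi)-1},\qquad s_k=\frac\varphi\pi\Big(\frac{\rho^{k-1}}{1-\pi}-1\Big).$$

*Online cost.* Let $h$ be continuous and symmetric about $K/2$, with slope $s_k$ on $[K/2+k-1,K/2+k]$. The slopes are positive and increasing, and
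$$s_{K/2+1}=1,\qquad(1-\pi)s_1=\varphi,\qquad \tfrac{1-\pi}2s_{k+1}-\tfrac{1+\pi}2s_k=\varphi.$$
The slot cost plus $h(q+v)-h(q)$ is minimized by charging at price $1$, discharging at price $3$, and moving toward $K/2$ at price $2$. By the identities above, the expected minimum equals $\varphi$ at every integer $q$. It is affine between integers, so it equals $\varphi$ everywhere. Summing over time gives $F_0\ge\varphi$.

*Offline cost.* Run two walks $q^-\le q^+$, clipped to $\{0,\dots,K\}$, from the same level. Both rise at price $1$ and fall at price $3$. At price $2$, $q^-$ falls and $q^+$ rises. Count the slots with price $1$ and $q^-=K$, and those with price $3$ and $q^+=0$. By induction, every integer in $[q^-,q^+]$ can be reached offline at a cost no greater than this count.

The events $q^-=K$ and $q^+=0$ each have stationary probability $(\rho-1)/(\rho^{K+1}-1)$. Joining long horizons by Proposition 1 gives $F^*\le2\pi/(\rho^{K+1}-1)$. Consequently
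$$\liminf_{K\to\infty}KG^*\ge\frac1{\mathrm e-1}-\frac2{\mathrm e^2-1}=\frac1{\mathrm e+1}.$$

Hence $G^*\ge\Gamma/12$ for large $K$, and the term $G^*$ in (8) cannot be dropped. Proposition 4 also gives $F_{24K^2}\le F_0-\Gamma/24$. For small $\varepsilon$, no online algorithm can therefore satisfy (7) with a window of $24K^2$ slots.

## 6. Conclusion

This paper has studied online workload and energy coordination at the installed capacities. The findings are:

1. The least possible optimality gap can be approached within any multiple of $1/K$, with work polynomial in the capacity and the cluster size.
2. The storage limits can be enforced on every sample path without assumptions A1–A4.
3. Forecasts can change the leading term of the gap only once their length reaches order $K^2$.

Reducing the dependence on $\varepsilon$, distributing the computation and treating temporally correlated inputs remain open.

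## Appendix A. Proof of Proposition 1

We first record properties of the overflow that are used throughout.

**Lemma 1.**

(a) *$R_{Q+Q'}(x\pm x')\le R_Q(x)+R_{Q'}(x')$, and $R_{cQ}(cx)=cR_Q(x)$ for $c>0$. Hence $R_Q$ is convex, and $R_Q(x)\le R_0(x)=\sum_t|x_t|$.*

(b) *$R_Q$ does not increase if consecutive terms are merged, a term is split into equal parts, or zeros are inserted. The overflow of a concatenation of two sequences is at most the sum of their overflows plus $Q$.*

(c) *If all partial sums of $x$ lie in $[-Q/2,Q/2]$, then $R_Q(x)=0$.*

(d) *If $x$ is a martingale difference sequence, then $\mathbb ER_Q(x)\le\sum_t\mathbb Ex_t^2/Q$. The path $g_0=Q/2$, $g_t=\operatorname{proj}_{[0,Q]}(g_{t-1}+x_t)$ satisfies this bound.*

*Proof.* For (a), add or scale the minimizing paths, using $Q'-g'$ for the minus sign. For (b), subsample the path, interpolate it linearly or repeat an entry. At a concatenation, replace the first point of the second path by the last point of the first. For (c), add $Q/2$ to the partial sums.

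For (d), the clipped path satisfies
$$(g_t-Q/2)^2+Q\,|g_{t-1}+x_t-g_t|\le(g_{t-1}-Q/2+x_t)^2.$$
Take expectations and sum over $t$. ∎

Zero flow is feasible in P2, and reducing flows preserves (2). This proves the first claim of Proposition 1.

For the cost bound, regard $a_j,m_{ij},e_i,\eta_{\rm c}c_i$ and $d_i/\eta_{\rm d}$ as flows on arcs. The arcs $m_{ij}$ join two storages. The others are *external*: they join a storage to an outside node.

The *cut* on an arc is its proposed flow minus its actual flow. Let $\mathrm{ext}(t)$ be the total external cut in slot $t$. Cutting a transfer does not raise the cost, and one unit of external cut raises it by at most $L$. Thus
$$f(\omega_t,X_t)\le f(\omega_t,Z_t)+L\,\mathrm{ext}(t). \tag{A.1}$$
By optimality in P2, an arc with a positive cut has an empty storage at its tail or a full storage at its head after the slot.

Let $g(t)$ collect the minimizing paths in $\Phi$, and put $o(t)=g(t-1)+v(Z_t)-g(t)$. Choose signs $\sigma_n\in\{-1,1\}$ with $\sigma\cdot(q(t)-g(t))=\|q(t)-g(t)\|_1$. Since $g_n(t)\in[0,Q_n]$, we may take $\sigma_n=-1$ at empty storages and $\sigma_n=1$ at full ones. Give the outside node the value $0$. Then
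$$\sigma\cdot\big(v(X_t)-v(Z_t)\big)=\sum_{\rm arcs}\mathrm{cut}\cdot(\sigma_{\rm tail}-\sigma_{\rm head})\le-\mathrm{ext}(t).$$
Also $q(t)-g(t)=q(t-1)-g(t-1)+o(t)+v(X_t)-v(Z_t)$. It follows that
$$\|q(t)-g(t)\|_1+\mathrm{ext}(t)\le\|q(t-1)-g(t-1)\|_1+\|o(t)\|_1 .$$
Sum over $t$, use $\|q(0)-g(0)\|_1\le\sum_nQ_n$, and apply (A.1). ∎

## Appendix B. Proof of Proposition 2

### B.1 A Good Target Rule Exists

Fix a feasible policy with look-ahead $\ell$. Let $\bar F_T$ be its expected average cost over $T$ slots, where $T\ge2H$ is a multiple of $H$. Slot costs are bounded, so this restriction on $T$ does not change the limit inferior.

Some frame has expected cost at most $H\bar F_T$. Let $g'_b$ be the conditional expectation of the levels after stage $b$ of that frame, given the frame's inputs. By independence, $g'_b$ depends only on the first $\tau_b$ of them.

The conditional expectations of the decisions satisfy (2), and by convexity their expected cost is no larger. They produce the changes $g_b'-g_{b-1}'$ exactly, except in the first stage, where setting $g'_0=0$ costs at most $\Lambda$. Hence
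$$\Psi(g')\le H\bar F_T+\Lambda. \tag{B.1}$$
If $\ell=0$, then $g'$ is a target rule.

If $\ell\ge1$, then $Q_n=Kr_n$, and we must free a fraction $\varepsilon$ of the capacity. Define the stationary rule
$$X^\circ(w)=\frac1T\sum_{t=1}^T\mathbb E[X_t\mid\omega_t=w]. \tag{B.2}$$
Its expected cost is at most $\bar F_T$. Its mean increment in storage $n$ has magnitude at most $Q_n/T$.

Apply the clipped path of Lemma 1(d), with capacity $Q_n/2$, to the centered increments of $X^\circ$. Let $g''_b$ be its value after stage $b$. Accounting for clipping, centering and the initial value gives
$$\Psi(g'')\le H\bar F_T+L\sum_n\Big(\frac{2Hr_n^2}{Q_n}+\frac{HQ_n}T+\frac{Q_n}4\Big)\le H\bar F_T+2H\Gamma+\Lambda.$$
The mixture $(1-2\varepsilon)g'+2\varepsilon g''$ lies in $\prod_n[0,(1-\varepsilon)Q_n]$, so it is a target rule. Use convexity of $\Psi$ and take the infimum over $T$ and over policies. In both cases,
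$$\inf_g\Psi(g)\le HF_\ell+\Lambda+4\varepsilon H\Gamma. \tag{B.3}$$

### B.2 The Recursion Finds One

Fix a target rule $g$, and let $\hat\lambda^k_{b,n}$ be the subgradient entry used in (6). Projection does not increase the distance to $g_{b,n}(\omega)$. Expanding the squared distance and summing over $k$ gives, for every $\omega$,
$$\sum_{k=1}^{S^2}\hat\lambda^k_{b,n}\,\big(g^k_{b,n}(\omega)-g_{b,n}(\omega)\big)\le\frac{LS}{Q_n}Q_n^2+\frac{Q_n}{4LS}S^2(2L)^2=2LSQ_n .$$

Let $\omega$ be independent of the training data, and condition on the first $k-1$ training frames, which determine $g^k$. Then $\omega^{b,k}$ has the law of $\omega$, and $g^k_b-g_b$ takes the same value at both sequences. The $k$-th term therefore has the same expectation as
$$\lambda_{b,n}(\omega,g^k(\omega))\,\big(g^k_{b,n}(\omega)-g_{b,n}(\omega)\big).$$
Sum over $b$ and $n$, divide by $S^2$, and use convexity. This gives $\mathbb E\Psi(\bar g)\le\Psi(g)+2\Lambda$. By (B.3),
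$$\mathbb E\Psi(\bar g)\le HF_\ell+3\Lambda+4\varepsilon H\Gamma. \tag{B.4}$$

### B.3 Joining the Frames

The targets $\bar g$ form an admissible path for the overflow of the plan's stage sums $\Sigma_n$. Thus
$$\sum_tf(\omega_t,X^{\rm P}_t)+L\sum_nR_{Q'_n}(\Sigma_n)\le\psi(\omega,\bar g(\omega)).$$
If $\ell=0$, the left side is $\Phi(Z)$. If $\ell\ge1$, apply Proposition 3 conditionally on the training data. In both cases, (B.4) shows that the proposals of each frame satisfy
$$\mathbb E\Phi(Z)\le HF_\ell+3\Lambda+494\,\varepsilon H\Gamma.$$

By Lemma 1(b), joining the frames adds at most $\Lambda$ per frame. The initial phase and an incomplete last frame contribute an amount bounded independently of the horizon. Proposition 1 and (5) now give
$$\hat F\le F_\ell+4\Lambda/H+494\,\varepsilon\Gamma\le F_\ell+498\,\varepsilon\Gamma .$$
This proves (7). The algorithm is online and feasible, so $F_\ell\le F_0\le\hat F$, and (8) follows. ∎

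## Appendix C. Proof of Proposition 3

### C.1 Operating Cost

Let $t$ be in block $b+2$. The plan's decisions in block $b$ do not depend on position $t$, so step 1 of a draw may be viewed as exchanging $\omega_s$ and $\omega_t$.

Given the random choices of positions, the sequence passed to the plan is i.i.d. with the input law. The position that is read is uniform in block $b$. The expected cost of a draw is therefore the plan's expected average cost in block $b$. Averaging draws does not increase the cost, so
$$\mathbb E\sum_{t=2W+1}^{2W+H}f(\omega_t,Z_t)\le\mathbb E\sum_{t=1}^Hf(\omega_t,X_t).$$

It remains to bound the overflow. Fix a storage $n$, and put $x_t=v_n(X_t)/r_n$ and $\tilde w_t=v_n(Z_t)/r_n$. These lie in $[-1,1]$, and the rescaled capacity is $K$. We will prove
$$\mathbb ER_K(\tilde w)\le\mathbb ER_{(1-\varepsilon)K}(\Sigma_n/r_n)+490\,\varepsilon H/K. \tag{C.1}$$
Multiplying by $Lr_n$ and summing over $n$ then gives the proposition.

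### C.2 Effect of Resampling and Shuffling

We use the Hoeffding decomposition [21]. Every square-integrable function of independent inputs has a unique orthogonal expansion $h=\sum_Uh_U$ over sets of slots, in which $h_U$ depends only on the inputs in $U$ and integrates to zero in each of them.

Write $\|\cdot\|$ for the $L^2$ norm. Let $\mathsf E_t$ integrate out $\omega_t$ alone. Then $\mathsf D_t=I-\mathsf E_t$ keeps exactly the components with $t\in U$. Resampling $\omega_t$ with probability $\theta$ acts as $I-\theta\mathsf D_t$.

Define the seminorm $N(h)=(\sum_U|U|^2\|h_U\|^2)^{1/2}$, which is unchanged when inputs are relabeled. For any functions $h_t$, two applications of the Cauchy–Schwarz inequality give
$$\Big\|\sum_t\mathsf D_th_t\Big\|^2=\sum_U\Big\|\sum_{t\in U}h_{t,U}\Big\|^2\le\sum_t\sum_U|U|\,\|h_{t,U}\|^2\le\sum_t\|h_t\|\,N(h_t). \tag{C.2}$$

For a permutation $\sigma$, define $\sigma\omega$ by $(\sigma\omega)_{\sigma(s)}=\omega_s$. For $1\le k\le\mu+1$, let $(\mathsf P_kh)_t(\omega)$ be the average of $h_{\sigma(t)}(\sigma\omega)$ over the permutations that preserve each block of length $(\ell+1)\mu^k$. All these lengths divide $H$. Put
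$$\hat x_t=\prod_{s\ne t}(I-\theta\mathsf D_s)\,x_t,\qquad y=\mathsf P_\kappa\hat x .$$
For $t$ in block $b$, the function $y_t$ depends only on blocks $1,\dots,b+1$.

Given $\kappa$ and $\omega_1,\dots,\omega_{H+2W}$, the mean of $\tilde w_t$ for $t$ in block $b+2$ is
$$w_t=\frac1W\sum_{s\in\text{block }b}y_s\circ(s\,t), \tag{C.3}$$
where $(s\,t)$ exchanges $\omega_s$ and $\omega_t$. Set $w_t=0$ in the first two blocks. All of $\hat x_t,y_t,w_t$ lie in $[-1,1]$.

Passing from $x_t$ to $\hat x_t$ multiplies a component of size $k\ge1$ by at most $(1-\theta)^{k-1}$. Since $k(1-\theta)^{k-1}\le\sum_{i=0}^{k-1}(1-\theta)^i\le1/\theta$, we have $N(\hat x_t)\le1/\theta$. Averaging and relabeling then give
$$N(y_t)\le1/\theta,\qquad N(w_t)\le1/\theta. \tag{C.4}$$

### C.3 Choice of the Block Length

For sequences of functions, put $\|h\|_H^2=H^{-1}\sum_{t=1}^H\|h_t\|^2$. The next lemma shows that a delay of two blocks has little effect at a typical scale.

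**Lemma 2.** *The average of $\|w-y\|_H$ over $\kappa$ is at most $11\theta^2$.*

*Proof.* Each $\mathsf P_k$ averages over a group of isometries, and these groups increase with $k$. Hence the $\mathsf P_k$ are orthogonal projections onto decreasing subspaces. Put $y'=\mathsf P_{\kappa+1}\hat x$ and $\Delta_\kappa=\|y-y'\|_H$. Then $\sum_{\kappa=1}^\mu\Delta_\kappa^2\le\|\hat x\|_H^2\le1$, so the average of $\Delta_\kappa$ is at most $\mu^{-1/2}=\theta^2$.

Call the blocks of length $\mu W$ *superblocks*. Let $\bar y_t$ be the conditional expectation of $y'_t$ given $\omega_t$ and all inputs before the superblock of $t$. The sequence $y'$ is invariant under permutations within a superblock. For $s,t$ in the same superblock, this gives
$$\bar y_t=\bar y_s\circ(s\,t),\qquad\|y'_t-\bar y_t\|=\|y'_s-\bar y_s\|. \tag{C.5}$$

Take $t$ in the first quarter of a superblock. Since $4$ divides $\mu$, the function $y_t$ does not depend on any input after the midpoint of that superblock.

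The difference $y'_t-\bar y_t$ consists of the components $y'_{t,U}$ for which $U$ contains a slot other than $t$ in or after the superblock. Apply a uniform permutation of the superblock that fixes $t$. It leaves $\|y'_{t,U}\|$ unchanged, and the image of each such $U$ contains a slot after the midpoint with probability at least $1/2$. Therefore
$$\|y'_t-\bar y_t\|^2\le2\sum_{U\text{ has a slot after the midpoint}}\|y'_{t,U}\|^2\le2\|y'_t-y_t\|^2 .$$
Sum over the first quarters and use (C.5). We obtain $\|y'-\bar y\|_H^2\le8\Delta_\kappa^2$, and hence $\|y-\bar y\|_H\le4\Delta_\kappa$.

If blocks $b$ and $b+2$ lie in one superblock, then (C.3) and (C.5) give, for $t$ in block $b+2$,
$$\|w_t-\bar y_t\|^2\le\frac1W\sum_{s\in\text{block }b}\|y_s-\bar y_s\|^2 .$$
The remaining slots form a fraction $2/\mu$ of the frame, and on them $|w_t-\bar y_t|\le2$. Thus $\|w-\bar y\|_H^2\le16\Delta_\kappa^2+8/\mu$. It follows that $\|w-y\|_H\le8\Delta_\kappa+3\theta^2$. Averaging over $\kappa$ proves the lemma. ∎

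### C.4 Bounding the Overflow

Let $\mathsf A$ replace each term of a sequence by the average over its block. Define
$$\xi_t=\mathsf D_tw_t,\qquad\tilde y_t=(I-\theta\mathsf D_t)y_t,\qquad\zeta_t=\mathsf D_t(w_t-y_t)+\theta\mathsf D_ty_t .$$
Since $w_t$ depends only on $\omega_1,\dots,\omega_t$, the $\xi_t$ are martingale differences. They satisfy $|\xi_t|\le2$ and have conditional variance at most $1$.

By (C.3), $\mathsf E_{t+2W}w_{t+2W}$ is the average of $\mathsf E_sy_s$ over the block containing $t$. Also $\mathsf E_sy_s=\tilde y_s+\zeta_s-\xi_s$. Hence, for $1\le t\le H$,
$$\tilde w_{t+2W}=(\mathsf A\tilde y)_t+(\mathsf A\zeta)_t+\big(\xi_{t+2W}-(\mathsf A\xi)_t\big)+(\tilde w-w)_{t+2W}. \tag{C.6}$$
We treat the four terms in turn.

*First term.* Form $\omega'$ from $\omega$ by resampling every entry with probability $\theta$ and shuffling within blocks. Then $\omega'$ has the law of $\omega$. The block sums of $\tilde y$ are the conditional expectations, given $\omega$, of the block sums of $x(\omega')$. Blocks are unions of stages, so Jensen's inequality and Lemma 1(b) give
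$$\mathbb ER_{(1-\varepsilon)K}(\mathsf A\tilde y)\le\mathbb ER_{(1-\varepsilon)K}(\Sigma_n/r_n).$$

*Second term.* The sum of $\zeta$ over block $b$ depends only on blocks up to $b+1$. It has conditional mean zero given the blocks up to $b-1$, because $\mathsf E_t\zeta_t=0$. The odd block sums and the even block sums therefore form two martingale difference sequences. By (C.2) and (C.4), their total variance is at most
$$2\sum_{t=1}^H\frac2\theta\,\|w_t-y_t\|+2\theta^2\,\frac H\theta\le H\Big(\frac4\theta\|w-y\|_H+2\theta\Big).$$
By Lemma 2, the average of this bound over $\kappa$ is at most $46\theta H$.

*Third term.* Put $\chi=\varepsilon K/24$. Since $\ell\ge1$, (4) gives $K\ge\mu$ and $W\le2\delta K^2\mu^\mu=2\varepsilon^{16}K^2$. As $\varepsilon\le1/2$, it follows that
$$\chi\ge2,\qquad W/\chi^2\le1152\,\varepsilon^{14}\le\theta.$$
Let $\xi'_t=\xi_t$ if all earlier partial sums of $\xi$ within the current block have magnitude at most $\chi$, and let $\xi_t'=0$ otherwise. Then $\xi''=\xi-\xi'$ is a martingale difference sequence. Kolmogorov's maximal inequality gives $\mathbb E(\xi_t'')^2\le W/\chi^2\le\theta$. Hence $(\xi''_{t+2W})_{t\le H}$ and the block sums of $(\xi''_t)_{t\le H}$ each have total variance at most $\theta H$.

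Partial sums of $\xi'$ within a block have magnitude at most $\chi+2$, and $\xi'$ vanishes in the first two blocks. In any partial sum of $\xi'_{t+2W}-(\mathsf A\xi')_t$, all but three consecutive blocks cancel. Its magnitude is thus at most $3(\chi+2)\le\varepsilon K/4$. By Lemma 1(c), this sequence has no overflow at capacity $\varepsilon K/2$.

*Fourth term.* Given $\kappa$ and $\omega_1,\dots,\omega_{H+2W}$, the draws are independent, since each uses its own stored inputs and random choices. The errors $\tilde w_t-w_t$ are then independent and centered, with total variance at most $\theta H$.

Finally, divide the capacity $K$ by Lemma 1(a). Assign $(1-\varepsilon)K$ to the first term and $\varepsilon K/2$ to the part containing $\xi'$. Assign $\varepsilon K/10$ to each of the five martingale difference sequences found above. Their variances, averaged over $\kappa$, sum to at most $(46+2+1)\theta H$. By Lemma 1(b) and (d), their expected overflows sum to at most
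$$\frac{49\,\theta H}{\varepsilon K/10}=\frac{490\,\varepsilon H}K.$$
This proves (C.1). ∎

## Appendix D. Proof of Proposition 4

Fix an offline policy with expected average cost $\bar F_T$ over $T$ slots. The construction (B.2) does not use any limit on the look-ahead. Propose $X^\circ(\omega_t)$ in every slot and adjust by P2. Proposition 1 and Lemma 1(a), (d) give
$$F_0\le\bar F_T+L\sum_n\Big(\min\Big\{\frac{\bar v_n^2}{Q_n},\bar v_n\Big\}+\frac{Q_n}T\Big)\le\bar F_T+\Gamma+\frac\Lambda T.$$
Letting $T\to\infty$ and taking the infimum over policies proves $G^*\le\Gamma$.

Now let $T$ be a multiple of $k+1$. Some interval of $k+1$ slots has expected cost at most $(k+1)\bar F_T$. Take conditional expectations of its decisions given its inputs. The resulting plan has no greater expected cost, and it has no overflow because the conditional mean levels stay within the capacities.

A controller with look-ahead $k$ can propose this plan on successive intervals. Lemma 1(b) and Proposition 1 give $F_k\le\bar F_T+\Lambda/(k+1)$. The second claim follows from $\Lambda\le K^2\Gamma$. ∎

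## References

[1] S. Huang, D. Yan, Y. Chen, An online algorithm for combined computing workload and energy coordination within a regional data center cluster, arXiv:2302.13736 (2023).

[2] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*, Morgan & Claypool, 2010.

[3] R. Urgaonkar, B. Urgaonkar, M. J. Neely, A. Sivasubramaniam, Optimal power cost management using stored energy in data centers, arXiv:1103.3099 (2011).

[4] J. Qin, Y. Chow, J. Yang, R. Rajagopal, Online modified greedy algorithm for storage control under uncertainty, arXiv:1405.7789 (2014).

[5] J. Lin, W. Liu, S. Lei, W. Lu, J. Wang, J. Liu, Aging-aware online distributed scheduling for lifecycle carbon reduction in geo-distributed data centers, arXiv:2610.00605 (2026).

[6] L. Huang, M. J. Neely, Delay reduction via Lagrange multipliers in stochastic network optimization, IEEE Transactions on Automatic Control 56 (2011).

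[7] S. Supittayapornpong, M. J. Neely, Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers, arXiv:1501.03457 (2015).

[8] J. Anunrojwong, A. Kumar, R. Kumar, Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage, arXiv:2610.07285 (2026).

[9] B. Ata, S. Kumar, Heavy traffic analysis of open processing networks with complete resource pooling: Asymptotic optimality of discrete review policies, arXiv:math/0503477 (2005).

[10] A. Budhiraja, A. P. Ghosh, Controlled stochastic networks in heavy traffic: Convergence of value functions, arXiv:1205.0925 (2012).

[11] V. Leclère, SDDP has polynomial iteration complexity in the horizon, arXiv:2610.12713 (2026).

[12] S. Cetin, Y. Chen, D. A. Goldberg, Online stochastic packing and combinatorial allocation with general correlations, arXiv:2508.13458 (2025).

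[13] J. Zhang, P. Jaillet, Efficient online mirror descent stochastic approximation for multi-stage stochastic programming, arXiv:2506.15392 (2025).

[14] J. Spencer, M. Sudan, K. Xu, Queuing with future information, Annals of Applied Probability 24 (2014) 2091–2142.

[15] K. Xu, Necessity of future information in admission control, Operations Research 63 (2015) 1213–1226.

[16] R. L. Bray, The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$, arXiv:2601.14538 (2026).

[17] Y. Chen, Y. Kanoria, A. Kumar, W. Zhang, Feature-based dynamic matching, ACM Conference on Economics and Computation, 2023.

[18] J. A. Soloff, R. F. Barber, R. Willett, Bagging provides assumption-free stability, Journal of Machine Learning Research 25 (2024).

[19] T. Tao, Structure and randomness in combinatorics, IEEE Symposium on Foundations of Computer Science, 2007.

[20] R. M. Łochowski, P. Miłoś, On truncated variation, upward truncated variation and downward truncated variation for diffusions, Stochastic Processes and their Applications 123 (2013).

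[21] B. Efron, C. Stein, The jackknife estimate of variance, Annals of Statistics 9 (1981) 586–596.
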